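\documentclass[aps,prl,twocolumn,nobibnotes]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\one}{\mathds{1}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{The Likelihood Gain of Petz Retrodiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a measurement on a finite-dimensional system, an application of the Petz map is known never to lower the log-likelihood. We prove that the gain is at least the relative entropy between the updated state and the prior, and we find the optimal additive bound. The same inequality holds for every quantum channel, provided that one uses the likelihood of Keyl's tomography measurement and first rotates the evidence by an explicit unitary. This yields quantitative convergence bounds without informational completeness. For the relative-entropy likelihood, the conjectured monotonicity of the Kubo--Mori update fails in general, but we prove it for all channels with positive partial transpose. It holds for all heralded channels built from copies of a given channel if and only if the Choi state of that channel is undistillable.
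\end{abstract}

\maketitle

Classical retrodiction comes with a quantitative guarantee. Updating a prior by Jeffrey's rule is a step of the expectation-maximization (EM) algorithm~\cite{DLR}, and it raises the log-likelihood by at least the relative entropy between the new distribution and the old one~\cite{Cover,CT}. A large change of belief therefore always gives a correspondingly better fit to the data.

In quantum tomography, the best-known analogue of this step is the $R\rho R$ iteration, which can lower the likelihood unless it is diluted~\cite{Hradil,Rehacek}. A matrix-exponential analogue has an $O(\ln d/N)$ error bound in dimension $d$ for the average of its first $N$ iterates~\cite{LCL}. In quantum retrodiction, the role of Jeffrey's rule is usually given to the Petz recovery map~\cite{Petz86,Petz88,BBS}. This map has also been used in EM algorithms for latent-variable models~\cite{DOEM} and in iterative recovery protocols~\cite{Lautenbacher}.

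Murk, Tan, M\"uller, and \v{S}afr\'anek~\cite{MTMS} recently linked the two subjects. Adapting a spectral-radius argument of Jacobs~\cite{Jacobs}, they proved that the Petz map of a measurement channel never lowers the likelihood. For a complete measurement with positive frequencies, they deduced that the iterates either converge to the maximum-likelihood state or have determinants tending to zero. Sidajaya \emph{et al.}~\cite{Sidajaya} found numerically that the iteration often stalls in the second way. Reference~\cite{MTMS} also introduced the Kubo--Mori (KM) update for channels with quantum output and conjectured that it is monotone.

Here we strengthen the monotonicity theorem of Ref.~\cite{MTMS} to the full EM inequality, with the Umegaki relative entropy as the lower bound. We then extend this inequality to arbitrary channels. The extension uses the likelihood of Keyl's measurement~\cite{Keyl} and applies the Petz map to a rotated copy of the evidence. Both modifications disappear for measurement channels. For the likelihood and update of Ref.~\cite{MTMS}, we prove the conjecture for all 2-copositive channels and trace its failure to distillable entanglement. Finally, we turn the gain inequality into error bounds for tomography. The proofs are given in the End Matter and the Supplementary Material.

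\paragraph*{Mathematical preliminaries.}
All spaces are finite dimensional, and $d$ is the input dimension. Inverses and logarithms are taken on supports. For a state $\rho$ and an operator $B\geqslant0$, we set $D(\rho\Vert B)=\Tr[\rho(\ln\rho-\ln B)]$ if $\rho$ is supported within the support of $B$, and $D(\rho\Vert B)=\infty$ otherwise. Log-likelihoods take the value $-\infty$ under the corresponding convention.

We are given a channel $\E$, a state $X$ on its output (the evidence), and a state $\sigma$ on its input (the prior). The prediction is $Y=\E(\sigma)$, and the Petz map is
\begin{equation}\label{eq:petz}
\mathcal{R}_{\sigma,\E}(X)=\sqrt\sigma\,\E^\dagger\big[Y^{-1/2}XY^{-1/2}\big]\sqrt\sigma .
\end{equation}
The log-likelihood of Ref.~\cite{MTMS} and, for $Y>0$, the KM update are
\begin{align}
\Lk_X(\sigma)&=\Tr[X\ln\E(\sigma)],\\
\mathcal{R}^{\rm KM}_{\sigma,\E}(X)&=\sqrt\sigma\,\E^\dagger\big[\Omega_Y^{-1}(X)\big]\sqrt\sigma,
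\end{align}
where $\Omega_Y^{-1}(X)=\int_0^\infty(Y+u)^{-1}X(Y+u)^{-1}du$.

A measurement channel has the form $\E(\sigma)=\sum_i\Tr[\Pi_i\sigma]\kb ii$ for a POVM $\{\Pi_i\}$. Its evidence $X=\sum_i\hat p_i\kb ii$ records the observed frequencies. In this case the two updates agree, and
\begin{equation}\label{eq:qc}
\begin{split}
\Lk_{\rm qc}(\sigma)&=\sum\nolimits_i\hat p_i\ln\Tr[\Pi_i\sigma],\\
\sigma_+&=\sum\nolimits_i\frac{\hat p_i}{\Tr[\Pi_i\sigma]}\sqrt\sigma\,\Pi_i\sqrt\sigma .
\end{split}
\end{equation}
Terms with $\hat p_i=0$ are omitted.

\paragraph*{Likelihood gain for measurement channels.}
For a state $\rho$ supported within the support of $\sigma$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\rho\Vert\sigma)=2\Tr\big[\rho\ln(\sqrt\rho\,\sigma^{-1/2}\sqrt\rho)\big]-\Tr[\rho\ln\rho].
\end{equation}
This quantity is additive under tensor products and equals $D(\rho\Vert\sigma)$ when the two states commute.

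\begin{theorem}[Gain of the Petz update]\label{thm:qc}
For every measurement, all frequencies, and every state with $\Lk_{\rm qc}(\sigma)>-\infty$, the update \eqref{eq:qc} satisfies
\begin{equation}\label{eq:main}
\Lk_{\rm qc}(\sigma_+)-\Lk_{\rm qc}(\sigma)\geqslant\Gamma(\sigma_+\Vert\sigma)\geqslant D(\sigma_+\Vert\sigma).
\end{equation}
Conversely, let $\rho$ and $\sigma$ be full-rank states. Let $\gamma_n$ be the infimum of the gain over all measurements and frequencies whose Petz update takes $\sigma^{\otimes n}$ to $\rho^{\otimes n}$. Then $\gamma_n/n\to\Gamma(\rho\Vert\sigma)$.
\end{theorem}

On full-rank states, $\Gamma$ is therefore the largest additive lower bound that depends only on the prior and its update. Theorem~4 of Ref.~\cite{MTMS} states that the gain is nonnegative and vanishes only at fixed points, which is immediate from \eqref{eq:main}. The lemmas behind that theorem give a gain of order $\hat p_{\min}\|\sigma_+-\sigma\|_2^4$, where $\hat p_{\min}$ is the smallest nonzero frequency. By Pinsker's inequality, \eqref{eq:main} gives $\frac12\|\sigma_+-\sigma\|_1^2$ with no dependence on the data.

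\paragraph*{Likelihood gain for arbitrary channels.}
Write $X=\sum_{j=1}^r x_j\kb{e_j}{e_j}$ with orthonormal $e_j$ and $x_1\geqslant\dots\geqslant x_r>x_{r+1}=0$. Let $Y_{[j]}$ be the compression of $Y$ to the span of $e_1,\dots,e_j$. We define the Keyl log-likelihood by
\begin{equation}\label{eq:keyl}
\K_X(\sigma)=\sum_{j=1}^r(x_j-x_{j+1})\ln\det\E(\sigma)_{[j]},
\end{equation}
omitting terms of zero weight. This is a likelihood in the ordinary statistical sense. Keyl's measurement on $n$ copies of $\E(\sigma)$ returns the estimate $X$ with a probability density proportional to $e^{n\K_X(\sigma)}$, and the prefactor does not depend on $\sigma$~\cite{Keyl,OW}. If $X=\E(\rho)$ for some state $\rho$, then $\K_X$ and $\Lk_X$ have the same maximizers, namely the states with $\E(\sigma)=X$.

When $\K_X(\sigma)$ is finite, the vectors $\sqrt Ye_1,\dots,\sqrt Ye_r$ are linearly independent. Let $f_1,\dots,f_r$ be their Gram--Schmidt orthonormalization, in this order. We define the \emph{aligned evidence} and the \emph{aligned Petz update} by
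\begin{equation}\label{eq:aligned}
X_Y=\sum_{j=1}^r x_j\kb{f_j}{f_j},\qquad\sigma_+=\mathcal{R}_{\sigma,\E}(X_Y).
\end{equation}
The states $X_Y$ and $X$ differ by a unitary rotation.

\begin{theorem}[Gain of the aligned Petz update]\label{thm:all}
For every channel $\E$, every evidence state $X$, and every state with $\K_X(\sigma)>-\infty$, the update \eqref{eq:aligned} satisfies
\begin{equation}\label{eq:mainall}
\K_X(\sigma_+)-\K_X(\sigma)\geqslant\Gamma(\sigma_+\Vert\sigma)\geqslant D(\sigma_+\Vert\sigma).
\end{equation}
If $X$ commutes with $Y$, then $X_Y=X$ and $\K_X(\sigma)=\Lk_X(\sigma)$.
\end{theorem}

In particular, \eqref{eq:mainall} reduces to \eqref{eq:main} for measurement channels. It also holds for a convex combination of Keyl log-likelihoods of several channels, with the same combination of their updates. This covers the reconstruction of a state from overlapping marginals. The End Matter shows that \eqref{eq:aligned} is a gradient of $\K_X$ in the input metric of Ref.~\cite{MTMS}. Unlike the KM update, it is not linear in $X$.

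\paragraph*{Monotonicity of the KM update.}
We now return to $\Lk_X$. A map $\E$ is \emph{2-copositive} if $T\circ\E$ is 2-positive, where $T$ is transposition. Every channel whose Choi state has positive partial transpose (PPT) is 2-copositive. This includes all entanglement-breaking channels, whose outputs need not commute.

\begin{theorem}\label{thm:ppt}
Let $\E$ be a 2-copositive channel, let $X$ and $\sigma$ be states with $\E(\sigma)>0$, and let $\sigma_+=\mathcal{R}^{\rm KM}_{\sigma,\E}(X)$. Then $\Lk_X(\sigma_+)\geqslant\Lk_X(\sigma)$, with equality iff $\sigma_+=\sigma$.
\end{theorem}

This proves Conjecture~3 of Ref.~\cite{MTMS} for such channels. Some restriction on the channel is necessary, even if we damp the step or choose another quantum relative entropy.

Call a real function $\mathbb D(X\Vert Y)$ of two full-rank states \emph{admissible} if it has three properties. It is twice continuously differentiable in $Y$. It equals $D$ on commuting pairs. It is at least the relative entropy of the outcome distributions of any projective measurement, as data processing would require. The Umegaki and Belavkin--Staszewski relative entropies are admissible. Let $A$ be the Hilbert--Schmidt gradient of $-\mathbb D(X\Vert\cdot)$ at $Y$, with the free multiple of $\one$ fixed by $\Tr[AY]=1$. The associated step of size $\eta$ is
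\begin{equation}\label{eq:step}
\sigma_\eta=(1-\eta)\sigma+\eta\sqrt\sigma\,\E^\dagger(A)\sqrt\sigma .
\end{equation}
For $\mathbb D=D$ and $\eta=1$, this is the KM update.

\begin{theorem}\label{thm:nogo}
For every admissible $\mathbb D$ and every $\eta\in(0,1]$, there are a qubit-to-qutrit channel $\E$ and states $X,\sigma$ such that
\begin{equation}
\mathbb D(X\Vert\E(\sigma_\eta))>\mathbb D(X\Vert\E(\sigma)).
\end{equation}
Here $X$, $\sigma$, $\sigma_\eta$, and both predictions are full-rank states.
\end{theorem}

Thus no admissible divergence could replace the Keyl likelihood in Theorem~\ref{thm:all} while keeping a gradient step of the same form.

Theorems~\ref{thm:ppt} and~\ref{thm:nogo} combine into an exact criterion once we allow several uses of the channel and postselection. A \emph{heralded channel built from $\E$} is a channel
\begin{equation}\label{eq:herald}
Z\mapsto\M(Z)\oplus\big(\Tr Z-\Tr\M(Z)\big)
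\end{equation}
with $\M=\mathcal B\circ\E^{\otimes n}\circ\mathcal A$. Here $n\geqslant1$, and $\mathcal A,\mathcal B$ are completely positive and trace nonincreasing. The one-dimensional last block flags failure.

\begin{theorem}\label{thm:distill}
For a channel $\E$, the following are equivalent.
(i) The Choi state of $\E$ is undistillable.
(ii) For every heralded channel built from $\E$, every evidence state, and every prior with full-rank prediction, the KM update does not decrease $\Lk_X$.
\end{theorem}

\paragraph*{The aligned Petz iteration as a tomography method.}
The next two theorems hold for every channel and every evidence state. For measurement channels they concern the ordinary Petz update and the standard likelihood. We write $\K^*$ for the maximum of $\K_X$ over states.

\begin{theorem}[Convergence]\label{thm:conv}
Let $\K_X(\sigma_0)>-\infty$, and let $\sigma_{k+1}=(\sigma_k)_+$ be given by \eqref{eq:aligned}.

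(a) For all $N\geqslant1$, with the convention $2/0=\infty$,
\begin{equation}\label{eq:rate}
\K^*-\K_X(\sigma_N)\leqslant\frac{2}{\sum_{k=0}^{N-1}\lambda_{\min}(\sigma_k)} .
\end{equation}

(b) Every accumulation point $\bar\sigma$ maximizes $\K_X$ among the states supported within the support of $\bar\sigma$.

(c) Either $\det\sigma_k\to0$, or $\sigma_k$ converges geometrically to a full-rank maximizer of $\K_X$.
\end{theorem}

Part (c) removes the assumptions of completeness and positive frequencies from Theorem~6 of Ref.~\cite{MTMS}, and it adds a rate. Part (a) shows that a vanishing determinant is not enough for the iteration to stall. The likelihood can stay below its maximum in the limit only if the smallest eigenvalues are summable. A small amount of depolarization rules this out.

\begin{theorem}[Depolarized iteration]\label{thm:hedge}
Let $0<\mu<1$ and $\K_X(\sigma_0)>-\infty$. Set
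\begin{equation}
\sigma_{k+1}=(1-\mu)(\sigma_k)_++\mu\one/d ,
\end{equation}
with $(\sigma_k)_+$ given by \eqref{eq:aligned}. Then $\sigma_k$ converges geometrically to the unique maximizer of $(1-\mu)\K_X(\sigma)+\frac\mu d\ln\det\sigma$. For all $N\geqslant1$,
\begin{equation}\label{eq:hedge}
\K^*-\K_X(\sigma_{N+1})\leqslant\frac1{1-\mu}\Big(h(\mu)+\frac{2d}{\mu N}\Big),
\end{equation}
where $h(\mu)=-\mu\ln\mu-(1-\mu)\ln(1-\mu)$.
\end{theorem}

For a measurement, the limit is Blume-Kohout's hedged maximum-likelihood estimate~\cite{BK}. With $\mu$ of order $\epsilon/\ln(1/\epsilon)$, the last iterate has likelihood error at most $\epsilon$ after $O(d\epsilon^{-2}\ln(1/\epsilon))$ steps, uniformly in the channel, the data, and the prior. For measurements, the different algorithm of Ref.~\cite{LCL} has a faster guarantee. The bound \eqref{eq:hedge} quantifies how little the Petz iteration must be changed to avoid the stalling seen in Refs.~\cite{MTMS,Sidajaya}.

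\paragraph*{Discussion and conclusions.}
The Petz map of a measurement obeys the same gain inequality as Jeffrey's rule, and the optimal additive bound $\Gamma$ is at least as large as the relative entropy. The proof combines data processing with the comparison between the Umegaki and Belavkin--Staszewski entropies. It does not require a classical output, which is why it extends to the determinants in Keyl's likelihood.

For quantum outputs, the choice of likelihood matters. Keyl's likelihood retains the full inequality for every channel, at the cost of an update that is nonlinear in the evidence. The KM update is linear, but it is monotone under repeated use and heralding only for channels with an undistillable Choi state.

Two questions remain open. We have not shown that the undepolarized iterates converge when their determinants tend to zero. We also have no criterion for KM monotonicity of a single fixed channel that is not 2-copositive, since Theorem~\ref{thm:distill} concerns the whole family of heralded channels.

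\section*{End Matter}

\paragraph*{Determinantal likelihoods and their gradient.}
We call
\begin{equation}\label{eq:F}
F(\sigma)=\sum\nolimits_jw_j\ln\det\N_j(\sigma),\qquad\sum\nolimits_jw_jr_j=1,
\end{equation}
a \emph{determinantal likelihood} if the sum is finite, $w_j>0$, and each $\N_j$ is a completely positive map into $r_j\times r_j$ matrices. This class is closed under convex combinations. For diagonal $\sigma$, such objectives and their monotone multiplicative algorithms are well known in optimal design~\cite{STT,Yu}.

If $F(\sigma)$ is finite, then every $Y_j=\N_j(\sigma)$ is invertible. The Hilbert--Schmidt gradient of $F$ and the associated update are
\begin{equation}\label{eq:G}
G(\sigma)=\sum\nolimits_jw_j\N_j^\dagger(Y_j^{-1}),\qquad\sigma_+=\sqrt\sigma\,G(\sigma)\sqrt\sigma .
\end{equation}
Since $G(\sigma)\geqslant0$ and $\Tr[G(\sigma)\sigma]=1$, the update is a state. For full-rank $\sigma$, it is the gradient of $F$ in the metric
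\begin{equation}\label{eq:metric}
g_\sigma(U,V)=\Tr[\sigma^{-1/2}U\sigma^{-1/2}V]
\end{equation}
on Hermitian matrices, as in Ref.~\cite{MTMS}.

Let $\tau$ be any state. Apply Jensen's inequality to the eigenvalues of the matrices $Y_j^{-1/2}\N_j(\tau)Y_j^{-1/2}$, giving each the weight $w_j$. This yields
\begin{equation}\label{eq:jensen}
F(\tau)-F(\sigma)\leqslant\ln\Tr[G(\sigma)\tau].
\end{equation}
The choice $\N_i(\sigma)=\Tr[\Pi_i\sigma]$ and $w_i=\hat p_i$ turns \eqref{eq:F} and \eqref{eq:G} into \eqref{eq:qc}.

\paragraph*{The aligned Petz update as a gradient.}
Let $V_j$ be the isometry with columns $e_1,\dots,e_j$, and let $w_j=x_j-x_{j+1}$. Because $\sum_jjw_j=1$, the function $\K_X$ is a determinantal likelihood with $\N_j(\sigma)=V_j^\dagger\E(\sigma)V_j$. Its gradient is $G=\E^\dagger(A)$, where
\begin{equation}
A=\sum\nolimits_jw_jV_j(V_j^\dagger YV_j)^{-1}V_j^\dagger .
\end{equation}
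The operator $Q_j=\sqrt YV_j(V_j^\dagger YV_j)^{-1}V_j^\dagger\sqrt Y$ is the orthogonal projector onto the range of $\sqrt YV_j$, which is spanned by $f_1,\dots,f_j$. Hence
\begin{equation}
\sqrt YA\sqrt Y=\sum\nolimits_jw_jQ_j=X_Y .
\end{equation}
It follows that $Y^{-1/2}X_YY^{-1/2}=P_YAP_Y$, where $P_Y$ is the support projector of $Y$. Every Kraus operator $E_a$ of $\E$ satisfies $P_YE_a\sqrt\sigma=E_a\sqrt\sigma$. Therefore
\begin{equation}\label{eq:identify}
\mathcal R_{\sigma,\E}(X_Y)=\sqrt\sigma\,\E^\dagger(A)\sqrt\sigma ,
\end{equation}
and \eqref{eq:aligned} is the update \eqref{eq:G} for $F=\K_X$. Weighted principal minors and triangular factorizations play a related role in operator scaling~\cite{Franks}.

Whenever $w_j>0$, the range of $V_j$ is a spectral subspace of $X$. Thus $\K_X$ and $X_Y$ do not depend on the choice of eigenbasis. If $X$ and $Y$ commute, we may choose a joint eigenbasis. Then $f_j=e_j$, so $X_Y=X$, and \eqref{eq:keyl} telescopes to $\Tr[X\ln Y]$.

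\paragraph*{Statistical meaning of the Keyl likelihood.}
Keyl's measurement on $Y^{\otimes n}$ has outcomes $(\lambda,U)$, where $\lambda$ is a partition of $n$ and $U$ is unitary. It reports the estimate $X=U\diag(\lambda/n)U^\dagger$. With respect to Haar measure, the outcome density is
\begin{equation}
C_\lambda\prod\nolimits_j(\det Y_{[j]})^{\lambda_j-\lambda_{j+1}}=C_\lambda\,e^{n\K_X(\sigma)},
\end{equation}
where $C_\lambda$ does not depend on $Y$; see Ref.~\cite{Keyl} and Sec.~4 of Ref.~\cite{OW}. The difference $\Tr[X\ln X]-\K_X(\sigma)$ is Keyl's rate function, studied further in Ref.~\cite{GMPW}.

Hadamard's inequality and Gibbs' inequality give
\begin{equation}
\K_X(\sigma)\leqslant\sum\nolimits_jx_j\ln\langle e_j|Y|e_j\rangle\leqslant\Tr[X\ln X].
\end{equation}
Equality throughout holds iff $Y_{[r]}=\diag(x_1,\dots,x_r)$. Since $Y$ is a state, this means $Y=X$. This proves the claim about maximizers made below \eqref{eq:keyl}.

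\clearpage
\section*{Supplementary Material}

\subsection*{Known properties of the relative entropy}
Let $\rho$ be a state and let $B>0$. We use the following results. They are usually stated for $\Tr B=1$, but rescaling $B$ shifts both sides equally.

\emph{Data processing}~\cite{Lindblad}. Every channel $\Phi$ satisfies $D(\Phi(\rho)\Vert\Phi(B))\leqslant D(\rho\Vert B)$.

\emph{The Hiai--Petz inequality}~\cite{HP}. The Belavkin--Staszewski entropy dominates the Umegaki entropy:
\begin{equation}\label{eq:HP}
\Tr\big[\rho\ln(\sqrt\rho\,B^{-1}\sqrt\rho)\big]\geqslant\Tr[\rho(\ln\rho-\ln B)].
\end{equation}
The left side equals $\Tr[B\,C\ln C]$ with $C=B^{-1/2}\rho B^{-1/2}$. It is therefore continuous in $\rho$, and \eqref{eq:HP} covers singular states.

\emph{Asymptotic attainment by measurements}~\cite{HP}. There are POVMs $\{M_i\}$ on $n$ copies such that, as $n\to\infty$,
\begin{equation}\label{eq:attain}
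\frac1n\sum_i\Tr[M_i\rho^{\otimes n}]\ln\frac{\Tr[M_i\rho^{\otimes n}]}{\Tr[M_iB^{\otimes n}]}\to D(\rho\Vert B).
\end{equation}

\emph{Pinsker's inequality.} For states $\rho$ and $\sigma$,
\begin{equation}\label{eq:pinsker}
D(\rho\Vert\sigma)\geqslant\tfrac12\|\rho-\sigma\|_1^2\geqslant\|\rho-\sigma\|_2^2 .
\end{equation}
The second step uses $\|Z\|_\infty\leqslant\frac12\|Z\|_1$ for traceless Hermitian $Z$.

\subsection*{Proof of Theorems~\ref{thm:qc} and~\ref{thm:all}}

\begin{lemma}\label{lem:core}
Let $\M$ be completely positive, let $\sigma$ be a state with $\Tr\M(\sigma)=1$, and put $\rho=\sqrt\sigma\,\M^\dagger(\one)\sqrt\sigma$. Then $\rho$ is a state, and
\begin{equation}
-D(\M(\sigma)\Vert\M(\rho))\geqslant\Gamma(\rho\Vert\sigma)\geqslant D(\rho\Vert\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The operator $\rho$ is positive, has unit trace, and is supported within the support of $\sigma$. Restricting the input space, we may assume $\sigma>0$. Let $P$ be the support projector of $\rho$, and set
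\begin{equation}\label{eq:Kdef}
K=\sqrt\rho\,\sigma^{-1/2}\sqrt\rho .
\end{equation}
Then $K\geqslant0$, and its support projector is also $P$.

Let $E_a$ be Kraus operators of $\M$. Since $\sum_a(E_a\sqrt\sigma)^\dagger E_a\sqrt\sigma=\rho$, we have $E_a\sqrt\sigma=E_a\sqrt\sigma P$. The operators $W_a=E_a\sqrt\sigma\,\rho^{-1/2}$ satisfy $\sum_aW_a^\dagger W_a=P$, so they define a channel $\Phi$ on the support of $\rho$. They also satisfy
\begin{equation}
W_a\sqrt\rho=E_a\sqrt\sigma,\qquad W_aK=E_a\sqrt\rho .
\end{equation}
Hence $\Phi(\rho)=\M(\sigma)$ and $\Phi(K^2)=\M(\rho)$. Data processing gives
\begin{equation}\label{eq:dpi}
D(\M(\sigma)\Vert\M(\rho))\leqslant D(\rho\Vert K^2)=-\Gamma(\rho\Vert\sigma).
\end{equation}
Next, \eqref{eq:HP} with $B=\sqrt\sigma$ reads
\begin{equation}
\Tr[\rho\ln K]\geqslant\Tr[\rho\ln\rho]-\tfrac12\Tr[\rho\ln\sigma].
\end{equation}
Inserting this into \eqref{eq:Gamma} gives $\Gamma(\rho\Vert\sigma)\geqslant D(\rho\Vert\sigma)$.
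\end{proof}

\begin{lemma}\label{lem:gain}
Let $F$ be a determinantal likelihood, and let $\sigma$ be a state with $F(\sigma)>-\infty$. The update \eqref{eq:G} satisfies
\begin{equation}
F(\sigma_+)-F(\sigma)\geqslant\Gamma(\sigma_+\Vert\sigma)\geqslant D(\sigma_+\Vert\sigma).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:core} to
\begin{equation}
\M(Z)=\bigoplus\nolimits_jw_j\,Y_j^{-1/2}\N_j(Z)Y_j^{-1/2}.
\end{equation}
Here $\M(\sigma)=\bigoplus_jw_j\one_{r_j}$ has unit trace, and $\M^\dagger(\one)=G(\sigma)$. Thus $\rho=\sigma_+$. By Lemma~\ref{lem:core}, $D(\M(\sigma)\Vert\M(\sigma_+))$ is finite, so every $\N_j(\sigma_+)$ is invertible. Evaluating it block by block gives
\begin{align}
-D(\M(\sigma)\Vert\M(\sigma_+))&=\sum\nolimits_jw_j\ln\frac{\det\N_j(\sigma_+)}{\det Y_j}\nonumber\\
&=F(\sigma_+)-F(\sigma),
\end{align}
which proves the claim.
\end{proof}

Taking $F=\Lk_{\rm qc}$ proves \eqref{eq:main}. Taking $F=\K_X$ and using \eqref{eq:identify} proves \eqref{eq:mainall}. The commuting case of Theorem~\ref{thm:all} was treated in the End Matter.

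It remains to prove the converse in Theorem~\ref{thm:qc}. Additivity of $\Gamma$ and \eqref{eq:main} give $\gamma_n\geqslant n\Gamma(\rho\Vert\sigma)$. For the other direction, let $\{M_i\}$ be a POVM with nonzero elements, and define
\begin{equation}
\Pi_i=c\,\sigma^{-1/2}\sqrt\rho\,M_i\sqrt\rho\,\sigma^{-1/2},\qquad\hat p_i=\Tr[M_i\rho].
\end{equation}
Choose $c>0$ so that $\sum_i\Pi_i<\one$, and complete the POVM by one outcome of frequency zero. Then $\Tr[\Pi_i\sigma]=c\hat p_i$, so \eqref{eq:qc} gives $\sigma_+=\rho$. With $K$ as in \eqref{eq:Kdef}, we also have $\Tr[\Pi_i\rho]=c\Tr[M_iK^2]$. The gain is therefore
\begin{equation}
-\sum\nolimits_i\Tr[M_i\rho]\ln\frac{\Tr[M_i\rho]}{\Tr[M_iK^2]} .
\end{equation}
Apply this construction to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, for which $K$ becomes $K^{\otimes n}$. Use the POVMs from \eqref{eq:attain} with $B=K^2$. The gain per copy tends to $-D(\rho\Vert K^2)=\Gamma(\rho\Vert\sigma)$. \qed

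\subsection*{Proof of Theorem~\ref{thm:ppt}}
Two-copositivity is preserved by composition with completely positive maps on either side. For post-composition with $\mathcal B$, this follows because $T\circ\mathcal B\circ T$ is completely positive. We need the following two-sided form of the operator Schwarz inequality~\cite{LR}.

\begin{lemma}\label{lem:schwarz}
Let $\N$ be completely positive and 2-copositive. Let $H>0$ with $\N(H)>0$, let $B$ be Hermitian, and put $S=BH+HB$. Then
\begin{equation}
\N(S)\N(H)^{-1}\N(S)\leqslant4\N(BHB).
\end{equation}
\end{lemma}

\begin{proof}
The block matrix $\left(\begin{smallmatrix}H&HB\\BH&BHB\end{smallmatrix}\right)$ is positive semidefinite. Put $C=\N(BH)$ and $W=\N(BHB)$. Applying $\N$ blockwise gives the first inequality below. Applying $T\circ\N$ blockwise and then transposing the whole matrix gives the second:
\begin{equation}
\begin{pmatrix}\N(H)&C^\dagger\\C&W\end{pmatrix}\geqslant0,\qquad
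\begin{pmatrix}\N(H)&C\\C^\dagger&W\end{pmatrix}\geqslant0 .
\end{equation}
Their average has off-diagonal blocks $\N(S)/2$. Positivity of its Schur complement is the claim.
\end{proof}

Restricting $\E$ to the support of $\sigma$, we may assume $\sigma>0$. Define
\begin{equation}
\begin{gathered}
A=\Omega_Y^{-1}(X),\qquad\N(Z)=\E(\sigma^{1/4}Z\sigma^{1/4}),\\
S=\sqrt\sigma,\qquad H=\N^\dagger(A).
\end{gathered}
\end{equation}
Then $A,H\geqslant0$ and $\sigma_+=\sigma^{1/4}H\sigma^{1/4}$. Writing $Y_+=\E(\sigma_+)$, we have $\N(S)=Y$, $\N(H)=Y_+$, and
\begin{equation}\label{eq:traces}
\Tr[HS]=\Tr[AY]=\Tr X=1=\Tr S^2 .
\end{equation}

For $0<\epsilon\leqslant1$, put $H_\epsilon=H+\epsilon S>0$ and $Y_\epsilon=\N(H_\epsilon)=Y_++\epsilon Y>0$. Let $B$ be the Hermitian solution of $BH_\epsilon+H_\epsilon B=S$. Lemma~\ref{lem:schwarz} gives
\begin{align}
\Tr[A\,YY_\epsilon^{-1}Y]&\leqslant4\Tr[HBH_\epsilon B]\leqslant4\Tr[H_\epsilon BH_\epsilon B]\nonumber\\
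&=\Tr S^2-\|[B,H_\epsilon]\|_2^2\leqslant1 .\label{eq:chi}
\end{align}

Write $\delta=Y_\epsilon-Y$ and $R_u=(Y+u)^{-1}$. Using the resolvent identity twice, we obtain
\begin{equation}
\ln Y_\epsilon-\ln Y=\int_0^\infty R_u\big[\delta-\delta(Y_\epsilon+u)^{-1}\delta\big]R_u\,du .
\end{equation}
Since $Y_\epsilon\leqslant2\one$, we have $Y_\epsilon^{-1}-(Y_\epsilon+u)^{-1}\geqslant c_u\one$ with $c_u=u/(4+2u)$. The bracket is therefore at least
\begin{equation}
\delta-\delta Y_\epsilon^{-1}\delta+c_u\delta^2=Y-YY_\epsilon^{-1}Y+c_u\delta^2 .
\end{equation}
Take the trace against $X$ and use $A=\int_0^\infty R_uXR_u\,du$. The first two terms contribute $1-\Tr[AYY_\epsilon^{-1}Y]$, which is nonnegative by \eqref{eq:chi}. Thus
\begin{equation}
\Tr[X(\ln Y_\epsilon-\ln Y)]\geqslant\int_0^\infty c_u\|\delta R_u\sqrt X\|_2^2\,du .
\end{equation}
Operator monotonicity gives $\ln Y_\epsilon\leqslant\ln(Y_++\epsilon\one)$. Letting $\epsilon\to0$ and using Fatou's lemma, we find
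\begin{equation}
\Lk_X(\sigma_+)-\Lk_X(\sigma)\geqslant\int_0^\infty\! c_u\|(Y_+-Y)R_u\sqrt X\|_2^2\,du .
\end{equation}
This proves monotonicity.

If the gain is zero, then $(Y_+-Y)R_u\sqrt X=0$ for all $u>0$, and hence $(Y_+-Y)A=0$. It follows that $\Tr H^2=\Tr[AY_+]=\Tr[AY]=1$. Together with \eqref{eq:traces}, this gives $\|H-S\|_2^2=0$, so $\sigma_+=\sigma$. The converse is immediate. \qed

\subsection*{Proof of Theorem~\ref{thm:nogo}}
We construct a stationary point at which the curvature is too large for the step \eqref{eq:step}. For $0<s<1/2$, let $L=\diag(\sqrt{s/(1-s)},1)$ and
\begin{equation}\label{eq:filter}
\begin{gathered}
\E_s(Z)=LZL\oplus\Tr[(\one-L^2)Z],\\
\sigma_*=\diag(1-s,s),\qquad X=\diag(\tfrac12,s,\tfrac12-s).
\end{gathered}
\end{equation}
The prediction is $Y_*=\diag(s,s,1-2s)$. Put $f(\sigma)=\mathbb D(X\Vert\E_s(\sigma))$.

\paragraph*{Stationarity.}
Admissibility gives $\mathbb D(X\Vert Y)\geqslant\sum_iX_{ii}\ln(X_{ii}/Y_{ii})$, with equality at $Y_*$. The two sides thus have the same derivative there, so
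\begin{equation}
A=XY_*^{-1}=\diag\big(\tfrac1{2s},1,\tfrac12\big).
\end{equation}
Substitution gives $\E_s^\dagger(A)=\one$. Hence $\sigma_*$ is a stationary point of $f$ among states.

\paragraph*{Curvature.}
Let $V=\sqrt{s(1-s)}\,(\kb12+\kb21)$. Then $g_{\sigma_*}(V,V)=2\sqrt{s(1-s)}$, and the upper block of $\E_s(\sigma_*+zV)$ is $s\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)$. Measure in the basis $(\cos\theta,-\sin\theta,0)$, $(\sin\theta,\cos\theta,0)$, $(0,0,1)$. With $a=\frac12-s$, the evidence and the prediction give the distributions
\begin{equation}
\begin{gathered}
\big(\tfrac12-a\sin^2\theta,\ s+a\sin^2\theta,\ a\big),\\
\big(s(1-z\sin2\theta),\ s(1+z\sin2\theta),\ 2a\big).
\end{gathered}
\end{equation}
Put $b=\ln(1/(2s))$. Up to fourth-order terms in $(z,\theta)$, their relative entropy is $f(\sigma_*)-ab\theta^2+2az\theta$. Choosing $\theta=z/b$ yields
\begin{equation}
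f(\sigma_*+zV)\geqslant f(\sigma_*)+(a/b)z^2+O(z^4).
\end{equation}
Represent the Hessian of $f$ at $\sigma_*$ by an operator $\mathsf H$ on traceless Hermitian matrices that is self-adjoint for $g_{\sigma_*}$. Its largest eigenvalue satisfies
\begin{equation}
\Lambda\geqslant\frac{\frac12-s}{\sqrt{s(1-s)}\,\ln(1/(2s))} .
\end{equation}
The right side diverges as $s\to0$. Fix $s$ with $\eta\Lambda>2$. For $\eta=1$, the value $s=10^{-3}$ suffices.

\paragraph*{Overshooting.}
Let $\Delta(\sigma)=\sqrt\sigma\,\E_s^\dagger(A)\sqrt\sigma-\sigma$, with $A$ evaluated at $\E_s(\sigma)$. This matrix is traceless, is continuously differentiable in $\sigma$, and vanishes at $\sigma_*$. The derivative of $f$ at $\sigma$ in a traceless direction $U$ is $-g_\sigma(\Delta(\sigma),U)$. Differentiating this identity shows that the derivative of $\Delta$ at $\sigma_*$ is $-\mathsf H$.

Let $\mathsf HU=\Lambda U$ with $g_{\sigma_*}(U,U)=1$, and take $\sigma=\sigma_*+tU$. Then $\sigma_\eta=\sigma_*+(1-\eta\Lambda)tU+o(t)$, and
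\begin{equation}
f(\sigma_\eta)-f(\sigma)=\tfrac12\Lambda t^2\big[(1-\eta\Lambda)^2-1\big]+o(t^2).
\end{equation}
For small $t\neq0$, this is positive and all the states involved have full rank. \qed

\subsection*{Proof of Theorem~\ref{thm:distill}}
A bipartite state $J$ is distillable if local operations and classical communication (LOCC) can turn sufficiently many copies into a two-qubit state arbitrarily close to a maximally entangled state. By Ref.~\cite{HHH}, this holds iff, for some $n$, the partial transpose of $J^{\otimes n}$ has a negative expectation in a vector of Schmidt rank two. Equivalently, the Choi state of $\E$ is undistillable iff $\E^{\otimes n}$ is 2-copositive for every $n$~\cite{DSSTT}.

Assume (i). Then every map $\M$ in \eqref{eq:herald} is 2-copositive. So is the flag, which is a positive functional, and hence so is their direct sum. Theorem~\ref{thm:ppt} gives (ii).

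Now suppose that the Choi state $J$ is distillable. An LOCC operation has product Kraus operators, and its fidelity with the maximally entangled state is an average over the corresponding branches. For every $\epsilon>0$, there are therefore $n$ and a product operator $P^T\otimes Q$ taking $J^{\otimes n}$, after normalization, to a two-qubit state of fidelity above $1-\epsilon$. This state is proportional to the Choi operator of the qubit map
\begin{equation}
\mathcal C(Z)=Q\,\E^{\otimes n}(PZP^\dagger)\,Q^\dagger .
\end{equation}
After rescaling $Q$, we can thus make $\mathcal C$ arbitrarily close to the identity map.

Take $\E_s$, $X$, and $\sigma$ from the proof of Theorem~\ref{thm:nogo}, with $\mathbb D=D$ and $\eta=1$. For a completely positive map $\M$ near $\E_s$, define
\begin{align}
\sigma_\M&=\sqrt\sigma\,\M^\dagger\big[\Omega^{-1}_{\M(\sigma)}(X)\big]\sqrt\sigma,\\
\gamma(\M)&=\Tr\big[X\big(\ln\M(\sigma_\M)-\ln\M(\sigma)\big)\big].
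\end{align}
We have $\gamma(\E_s)<0$. The function $\gamma$ is continuous at $\E_s$, because both predictions have full rank. Hence $\gamma(\E_s\circ\mathcal C)<0$ for a suitable $\mathcal C$.

Both $\sigma_\M$ and $\gamma(\M)$ are unchanged when $\M$ is multiplied by a positive constant. We may therefore rescale $P$ and $Q$ to be strict contractions. Then $\M=\E_s\circ\mathcal C$ defines a heralded channel built from $\E$, and its prediction at $\sigma$ has full rank. With the evidence $X\oplus0$, its KM update is $\sigma_\M$ and its likelihood gain is $\gamma(\M)<0$. Thus (ii) fails. \qed

\subsection*{Proof of Theorems~\ref{thm:conv} and~\ref{thm:hedge}}
We prove Theorem~\ref{thm:conv} for an arbitrary determinantal likelihood $F$ and its update \eqref{eq:G}. The function $e^F$ is continuous on the state space. Hence $F$ attains a maximum $F^*$, and the level set $\{F\geqslant F(\sigma_0)\}$ is compact. The update is continuous on this set, and by Lemma~\ref{lem:gain} the iterates remain in it. Put $\varepsilon_k=F^*-F(\sigma_k)$. Lemma~\ref{lem:gain} and \eqref{eq:pinsker} give
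\begin{equation}\label{eq:descent}
\varepsilon_k-\varepsilon_{k+1}\geqslant D(\sigma_{k+1}\Vert\sigma_k)\geqslant\|\sigma_{k+1}-\sigma_k\|_2^2 .
\end{equation}

\paragraph*{Part (a).}
We claim that
\begin{equation}\label{eq:quad}
\varepsilon_k-\varepsilon_{k+1}\geqslant\tfrac12\lambda_{\min}(\sigma_k)\,\varepsilon_k^2 .
\end{equation}
For singular $\sigma_k$, this follows from \eqref{eq:descent}. Otherwise, let $\ell$ be the largest eigenvalue of $G(\sigma_k)$, with eigenvector $v$. By \eqref{eq:jensen}, $0\leqslant\varepsilon_k\leqslant\ln\ell$. Let $\phi$ be the unit vector proportional to $\sigma_k^{-1/2}v$, and put $q=\langle\phi|\sigma_k|\phi\rangle\geqslant\lambda_{\min}(\sigma_k)$. Then $\langle\phi|\sigma_{k+1}|\phi\rangle=\ell q$.

Apply data processing to the measurement $\{\kb\phi\phi,\one-\kb\phi\phi\}$. A classical relative entropy is a sum of the nonnegative terms $p_i\ln(p_i/q_i)-p_i+q_i$. Keeping only the first term gives
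\begin{align}
D(\sigma_{k+1}\Vert\sigma_k)&\geqslant q(\ell\ln\ell-\ell+1)\nonumber\\
&=q\int_0^{\ln\ell}te^t\,dt\geqslant\tfrac12q(\ln\ell)^2 .
\end{align}
This proves \eqref{eq:quad}. If $\varepsilon_N>0$, then for $k<N$ we obtain
\begin{equation}
\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\geqslant\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k^2}\geqslant\tfrac12\lambda_{\min}(\sigma_k).
\end{equation}
Summing over $k$ gives \eqref{eq:rate}.

\paragraph*{Part (b).}
By \eqref{eq:descent}, $\|\sigma_{k+1}-\sigma_k\|_2\to0$. Every accumulation point $\bar\sigma$ is therefore a fixed point. If $P$ is its support projector, this means $PG(\bar\sigma)P=P$. For a state $\tau=P\tau P$, inequality \eqref{eq:jensen} then gives $F(\tau)\leqslant F(\bar\sigma)$.

\paragraph*{Part (c).}
If $\det\sigma_k$ does not tend to zero, there is a full-rank accumulation point $\bar\sigma$. By part (b), it is a global maximizer, so $\varepsilon_k\to0$.

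Within the traceless Hermitian matrices, let $\pi$ be the orthogonal projection onto the orthogonal complement of the common kernel of the $\N_j$. Choose $C$ with $\N_j(\one)\leqslant C\one$ for all $j$. At any full-rank state, the negative second derivative of $F$ in a traceless Hermitian direction $Z$ is
\begin{multline}
\sum\nolimits_jw_j\big\|Y_j^{-1/2}\N_j(Z)Y_j^{-1/2}\big\|_2^2\\
\geqslant C^{-2}\sum\nolimits_jw_j\|\N_j(Z)\|_2^2\geqslant\kappa\|\pi Z\|_2^2 .
\end{multline}
Here $\kappa>0$ depends only on $F$. We also have $\Tr[G(\sigma)Z]=\Tr[(G(\sigma)-\one)\pi Z]$. For full-rank $\sigma$ and $Z=\bar\sigma-\sigma$, Taylor's formula gives
\begin{align}
F^*-F(\sigma)&\leqslant\|G(\sigma)-\one\|_2\|\pi Z\|_2-\tfrac\kappa2\|\pi Z\|_2^2\nonumber\\
&\leqslant\|G(\sigma)-\one\|_2^2/(2\kappa).\label{eq:PL}
\end{align}

Let $b=\lambda_{\min}(\bar\sigma)/2$, and let $\mathcal U$ be the set of states with $\|\sigma-\bar\sigma\|_2\leqslant b$. On $\mathcal U$ we have $\sigma\geqslant b\one$, and so $\|\sigma_+-\sigma\|_2\geqslant b\|G(\sigma)-\one\|_2$. Decreasing $\kappa$ if necessary, define $\vartheta\in(0,1)$ by $\vartheta^2=1-2\kappa b^2$. Whenever $\sigma_k\in\mathcal U$, Eqs.~\eqref{eq:descent} and \eqref{eq:PL} give
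\begin{equation}\label{eq:contract}
\varepsilon_{k+1}\leqslant\vartheta^2\varepsilon_k,\qquad\|\sigma_{k+1}-\sigma_k\|_2\leqslant\sqrt{\varepsilon_k}.
\end{equation}
Choose $k_0$ with $\|\sigma_{k_0}-\bar\sigma\|_2+\sqrt{\varepsilon_{k_0}}/(1-\vartheta)\leqslant b$. By induction using \eqref{eq:contract}, all later iterates lie in $\mathcal U$, and the $k$th step has length at most $\vartheta^{k-k_0}\sqrt{\varepsilon_{k_0}}$. The sequence therefore converges geometrically. Its limit is the accumulation point $\bar\sigma$. \qed

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
The function
\begin{equation}
F_\mu(\sigma)=(1-\mu)\K_X(\sigma)+\frac\mu d\ln\det\sigma
\end{equation}
is a determinantal likelihood, and its update \eqref{eq:G} is $(1-\mu)\sigma_++\mu\one/d$. For $k\geqslant1$, we have $\sigma_k\geqslant\mu\one/d$, so the preceding proof applies to $F_\mu$ with initial state $\sigma_1$. Part (c) gives geometric convergence to a maximizer, which is unique by strict concavity of $\ln\det$. Part (a) gives
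\begin{equation}\label{eq:mugap}
\max F_\mu-F_\mu(\sigma_{N+1})\leqslant\frac{2d}{\mu N}.
\end{equation}
Let $\tau$ maximize $\K_X$, and put $\tau'=(1-\mu)\tau+\mu\one/d$. Since $\tau'\geqslant(1-\mu)\tau$ and $\tau'\geqslant\mu\one/d$, monotonicity of the determinant gives
\begin{equation}
F_\mu(\tau')\geqslant(1-\mu)\K^*-h(\mu)-\mu\ln d .
\end{equation}
Every state satisfies $\det\sigma\leqslant d^{-d}$, and hence $F_\mu(\sigma)\leqslant(1-\mu)\K_X(\sigma)-\mu\ln d$. Inserting both bounds into \eqref{eq:mugap} proves \eqref{eq:hedge}.
\end{proof}

\end{document}
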